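\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{Optimal Online Guarantees for OMP:\\ False Selections at Every Stage of the Run}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Orthogonal Matching Pursuit (OMP) builds the support of a sparse signal one index at a time, and some of its selections may be false. If $k$ correct indices are still missing, the best known online guarantee excludes further false selections when the restricted isometry constant $\delta$ is below $1/\sqrt{k+1}$. We determine what can be guaranteed above this level. First, for every $k$ and $b$, we find the exact threshold on $\delta$ below which one of the next $b$ iterations must succeed. It is given by the $b$th iterate of the logistic map, and $b=1$ is the known condition. Next, we study the largest number of failures that can precede the $(a+1)$th success. We determine it up to absolute constants for all $a<k$ and all $\delta<1$. We also find its leading constant in three regimes. With $\kappa=(1+\delta)/(1-\delta)$ and $k$ large, it is asymptotic to $(\sqrt\kappa-1)^2k$ when $a=o(k)$, to $\delta^2k+2\delta a$ as $\delta\to0$, and to $\kappa(\sqrt k+\sqrt a)^2$ as $\delta\to1$. The guarantees hold for all sparse signals, and the matching examples are explicit.
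\end{abstract}

\section{Introduction}

In sparse recovery, a vector $x\in\mathbb R^N$ with $K$ nonzero entries is to be found from the observations
\[
y=\Phi x,\qquad \Phi\in\mathbb R^{M\times N}.
\]
Orthogonal Matching Pursuit (OMP) \cite{Pati} keeps a support estimate, together with the residue left by projecting $y$ onto the corresponding columns. Each iteration adds the index of a column whose correlation with the residue is largest in magnitude, and the algorithm stops when the residue vanishes. An iteration \emph{succeeds} if its index lies in the support of $x$, and \emph{fails} otherwise. This paper concerns the numbers of successes and failures at the intermediate stages of a run.

\subsection{Restricted Isometry Property}

Our only assumption on $\Phi$ is the restricted isometry property (RIP) \cite{CT}.

\begin{definition}
The restricted isometry constant (RIC) $\delta_s$ is the smallest $\delta\ge0$ such that
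\[
(1-\delta)\|h\|_2^2\le\|\Phi h\|_2^2\le(1+\delta)\|h\|_2^2
\]
for every $h$ with at most $s$ nonzero entries.
\end{definition}

\subsection{Recent Developments in the Online Analysis of OMP}

Recovery in exactly $K$ iterations was proved under $\delta_{K+1}<1/(3\sqrt K)$ in \cite{DW}. The bound was relaxed to $1/(\sqrt K+1)$ in \cite{WS12,MS}, and to the sharp value $1/\sqrt{K+1}$ by Mo \cite{Mo}.

Karahanoglu and Erdogan \cite{KE} gave an online guarantee, which starts from a support estimate with $n_c$ correct and $n_f$ false indices. They proved that the next iteration, and hence every later one, succeeds if $\delta_{K+n_f+1}<1/(\sqrt{K-n_c}+1)$. Conditions of this kind based on coherence appear in \cite{Herzet}. The best RIP condition is due to Ge and Chen.

\begin{theorem}[Online condition for OMP \cite{GC}]\label{thm:GC}
OMP finds the $K-n_c$ missing indices in the next $K-n_c$ iterations if
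\[
\delta_{K+n_f+1}<\frac1{\sqrt{K-n_c+1}}.
\]
At equality, the next iteration may fail for a suitable matrix, signal and initial support.
\end{theorem}

For larger RICs, the available results concern the end of the run. Zhang \cite{Zhang} showed that $30K$ iterations suffice when $\delta_{31K}<1/3$. Wang and Shim \cite{WS16} showed that $\lceil c(K-n_c)\rceil$ further iterations suffice, where
\begin{equation}\label{eq:WS}
c=-\frac{4(1+\delta)}{1-\delta}\ln\Big(\frac12-\sqrt{\frac{\delta}{2+2\delta}}\Big)>2.7
\end{equation}
and $\delta$ is the RIC of an order that covers the support and all selected indices. Bounds that are tight up to logarithmic factors under restricted strong convexity are given in \cite{Somani}. More is known for random signals \cite{LT} and for signals of bounded dynamic range \cite{Wang15}. The trade-off between true and false selections along a whole solution path has been determined for the Lasso with Gaussian designs \cite{SBC}. We know of no worst-case counterpart for OMP.

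\subsection{Our Contributions}

Suppose that $k=K-n_c$ correct indices are missing, and put
\[
\kappa=\frac{1+\delta}{1-\delta},\qquad \eta=\sqrt\kappa-1.
\]
We ask how many failures can precede the $(a+1)$th success when the RIC is at most $\delta$. Call this number $B(k,a,\delta)$. The results of \cite{KE,GC} say when it is zero, and those of \cite{Zhang,WS16} bound it at the endpoint $a=k-1$.

Theorem~\ref{thm:exact} determines $B(k,0,\delta)$ exactly for every $k$ and $\delta$. It replaces the single-iteration condition of \cite{KE,GC} by a sequence of sharp thresholds, of which that of Theorem~\ref{thm:GC} is the first. Theorem~\ref{thm:online} gives explicit guarantees for every $a$. Theorem~\ref{thm:opt} shows that, for all values of the parameters,
\[
1+B(k,a,\delta)\asymp 1+\eta^2k+a\min\{\eta,\ \eta^2\ln^2(2+\eta^2a)\},
\]
and it gives the leading constant in three regimes. In particular, for every fixed $\delta$, the number of iterations that guarantees a positive fraction of the missing indices has a sharp transition at $\eta^2k$.

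These results also answer a question left open in \cite{KE}: whether OMP must pass through support estimates with many correct and few false indices. For example, if $\delta_{\lceil 3K/2\rceil}\le1/9$, then \emph{every} support estimate satisfies $n_f\le0.42\,n_c+0.04\,K$ (Corollary~\ref{cor:num}).

\subsection{Notation}

The columns of $\Phi$ are $\phi_j$, and they need not be normalized. The support of $x$ is $T$. After iteration $l$, the support estimate is $T^l$ and the residue is $r^l$. We write $n_c=|T\cap T^l|$, $n_f=|T^l\setminus T|$ and $k=K-n_c\ge1$. As in \cite{Herzet,GC}, $T^l$ may also be any prescribed initial support. Ties are broken arbitrarily.

A star denotes the transpose, and $\|\cdot\|$ is the Euclidean or spectral norm. The symbol $\asymp$ means equality up to positive absolute constant factors, and $\sim$ means that the ratio tends to one.

\begin{definition}
For $0\le a<k$ and $0<\delta<1$, $B(k,a,\delta)$ is the largest $b\ge0$ with the following property. For some $\Phi$, $x$ and $T^l$ with $K-n_c=k$ and $\delta_{K+n_f+b}\le\delta$, OMP can fail $b$ times after iteration $l$ while succeeding at most $a$ times.
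\end{definition}

\section{Theoretical Analysis}

\subsection{Preliminaries}

We need three standard tools. The first is the passage to a projected dictionary, as in \cite{CW,Herzet}. The second is a form of the Kantorovich inequality. The third is the Fourier method for bounding Schur multipliers (see \cite{Bhatia}).

\begin{lemma}[Reduction]\label{lem:red}
Let $\delta_{K+n_f+b}\le\delta<1$. Suppose that the $n=a+b$ iterations after iteration $l$ consist of $a<k$ successes and $b$ failures. Then the same pattern occurs in a run from the empty support, for a $k$-sparse signal and a matrix whose Gram matrix satisfies $I\preceq G\preceq\kappa I$.
\end{lemma}

\begin{IEEEproof}
Keep the $k$ missing correct columns and the $b$ newly selected false columns. Project them onto the orthogonal complement of the columns indexed by $T^l$. This changes neither the later residues nor their correlations with the retained columns. The new Gram matrix is a Schur complement of a matrix with spectrum in $[1-\delta,1+\delta]$, so its spectrum lies in the same interval. Finally, divide the columns by $\sqrt{1-\delta}$.
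\end{IEEEproof}

We call this the \emph{reduced run}. We number its iterations from $1$, and its columns so that iteration $i$ selects $\phi_i$. Put $R_i=\|r^i\|^2$ and $u_i=\|\Phi^*r^{i-1}\|_\infty$. We have $r^i=\Phi h^i$, where $h^i_j=x_j$ for $j>i$. Since also $R_i=\langle y,r^i\rangle$,
\begin{equation}\label{eq:basic}
\sum_{j>i}x_j^2\le R_i=\sum_{j>i}x_j\langle\phi_j,r^i\rangle .
\end{equation}
In particular, $R_i$ and $u_i$ are positive for $i\le n$.

\begin{lemma}\label{lem:kant}
Let $I\preceq G\preceq\kappa I$, and let $h$ agree with $\bar x\neq0$ on the support of $\bar x$. Put $X=\|\bar x\|$, $\rho=\bar x^*G\bar x$ and $R=h^*Gh$. Then
\[
\frac{\rho}{X^2}+\frac{\kappa X^2}{R}\le1+\kappa,
\qquad
\frac{X^2}{R}-\frac{X^2}{\rho}\le\frac{\eta^2}{\kappa}.
\]
\end{lemma}

\begin{IEEEproof}
We have $G+\kappa G^{-1}\preceq(1+\kappa)I$ and $X^4=(\bar x^*h)^2\le R\,\bar x^*G^{-1}\bar x$. These give the first inequality. The second follows from it and from $\rho/(\kappa X^2)+X^2/\rho\ge2/\sqrt\kappa$.
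\end{IEEEproof}

For $z>0$, define
\[
\lambda_z=\frac{2(z+1)}{\pi z}\ln\big(\sqrt z+\sqrt{z+1}\big).
\]

\begin{lemma}\label{lem:schur}
Let $\tau_1,\dots,\tau_n$ be real. Multiplying each entry $(j,i)$ of a matrix by $\varphi(\tau_j-\tau_i)$ increases its norm by a factor of at most
\begin{enumerate}
\item $1$, if $\varphi(t)=e^{-z|t|}$;
\item $\lambda_z$, if $\varphi(t)=e^{-zt}$ for $t\ge0$ and $\varphi(t)=e^t$ for $t\le0$;
\item $1+\ln b$, if the $\tau_i$ are integers and $\varphi$ is the indicator of $b$ consecutive integers.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
If $\varphi(t)=\int e^{\mathrm i\omega t}\,d\mu(\omega)$, the new matrix is the $\mu$-integral of conjugates of the old one by diagonal unitary matrices. The factor is therefore at most the total variation of $\mu$.

In the first case, $\mu$ is a Cauchy probability distribution. In the second, the total variation is
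\[
\frac{z+1}{\pi}\int_0^\infty\frac{d\omega}{\sqrt{(z^2+\omega^2)(1+\omega^2)}}.
\]
By the substitution $\omega\mapsto z/\omega$, this integral is twice its part over $[0,\sqrt z]$. Bounding $z^2+\omega^2$ below by $z^2$ gives $\lambda_z$. In the third case, the Dirichlet kernel gives at most $\frac1\pi\int_0^\pi\min\{b,\pi/\omega\}\,d\omega=1+\ln b$.
\end{IEEEproof}

\begin{remark}[Conventions for examples]\label{rem:ex}
Our examples start from the empty support. If the Gram matrix has condition number at most $\kappa$, then all RICs are at most $\delta$ after scaling. Appending orthogonal unit columns to the initial support gives any desired $n_c$ and $n_f$. Appending them instead as missing columns with tiny coefficients increases $k$. Thus $B$ is nondecreasing in $k$ as well as in $a$.

The examples use ties, which can be removed at an arbitrarily small cost in $\delta$. To do so, multiply the $i$th selected column by $1+\epsilon/i$ and divide its coefficient by the same factor.
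\end{remark}

\subsection{Success Within a Given Number of Iterations}

We begin with the waiting time for one success. Let $f(\xi)=\xi(1-\xi)$ be the logistic map and $f^b$ its $b$th iterate. Define
\begin{equation}\label{eq:kkb}
\kappa_{k,b}=\min_{0<\xi<1}\frac{\xi+1/k}{f^b(\xi)},
\qquad
\Delta_{k,b}=\frac{\kappa_{k,b}-1}{\kappa_{k,b}+1}.
\end{equation}
The minimum exists because the ratio tends to infinity at both endpoints.

\begin{theorem}\label{thm:exact}
Let $k=K-n_c$ and $b\ge1$. At least one of the iterations $l+1,\dots,l+b$ succeeds if
\[
\delta_{K+n_f+b}<\Delta_{k,b}.
\]
For every $k$ and $b$, all these iterations can fail when $\delta_{K+n_f+b}=\Delta_{k,b}$, even if the nonzero entries of $x$ are equal. Moreover,
\begin{equation}\label{eq:sandwich}
\frac{(\sqrt k+\sqrt b)^2}{k}<\kappa_{k,b}\le\frac{(\sqrt{k+1}+\sqrt b)^2}{k},
\end{equation}
with equality on the right when $b=1$.
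\end{theorem}

\begin{IEEEproof}
\emph{Sufficiency.} Consider a reduced run with $a=0$, and scale $x$ so that $\|x\|=1$. We must show that $\kappa\ge\kappa_{k,b}$. By (\ref{eq:basic}), $u_i\ge R_{i-1}/\sqrt k$.

Let $d$ be the squared norm of the component of $\phi_i$ orthogonal to the earlier selections. This component and $r^{i-1}$ are the projections of $\phi_i$ and $\Phi x$. The $i$th coordinate vector and $x$ are orthonormal, so
\[
\begin{pmatrix}d&\pm u_i\\ \pm u_i&R_{i-1}\end{pmatrix}\preceq\kappa I .
\]
Hence $R_{i-1}<\kappa$ and $u_i^2\le(\kappa-d)(\kappa-R_{i-1})$. Since $u_i^2=d(R_{i-1}-R_i)$, this gives $d\le\kappa(\kappa-R_{i-1})/(\kappa-R_i)$. Therefore
\[
\frac{R_{i-1}^2}{k}\le u_i^2\le\kappa(R_{i-1}-R_i)\frac{\kappa-R_{i-1}}{\kappa-R_i}.
\]
In the variables $\xi_i=R_i/(k(\kappa-R_i))$, the outer inequality reads $\xi_{i-1}^2\le\xi_{i-1}-\xi_i$. Thus $0<\xi_i\le f(\xi_{i-1})$, and in particular $\xi_0<1$. As $f\le1/4$ and $f$ increases on $[0,1/4]$, induction gives $\xi_b\le f^b(\xi_0)$.

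Lemma~\ref{lem:kant}, applied to $x$ and $h^b$, gives $(\kappa-R_b)/R_b\le\kappa-R_0$. Equivalently, $1/(k\xi_b)\le\kappa/(1+k\xi_0)$. Consequently
\[
\kappa\ge\frac{\xi_0+1/k}{\xi_b}\ge\kappa_{k,b}.
\]

\emph{Sharpness.} Now let $\xi_0$ attain the minimum in (\ref{eq:kkb}), and put $\xi_i=f^i(\xi_0)$. Take $b$ false columns followed by $k$ correct columns, with Gram matrix
\[
G=I-\frac{\zeta\zeta^*}{\xi_0+1/k},\qquad
\zeta=(\xi_0,\dots,\xi_{b-1},1/k,\dots,1/k)^*.
\]
Since $\|\zeta\|^2=\xi_0-\xi_b+1/k$, the eigenvalues of $G$ are $1$ and $1/\kappa_{k,b}$. Let $x$ equal one on the correct indices.

After the first $i$ false columns are selected, the Schur complement is $I-\zeta'\zeta'^*/(\xi_i+1/k)$, where $\zeta'$ is the remaining part of $\zeta$. Every correct column then has correlation $\xi_i/(\xi_i+1/k)$. The false column $j>i$ has correlation $-\xi_{j-1}/(\xi_i+1/k)$. Since the $\xi_j$ decrease, column $i+1$ is a valid selection for each $i<b$. Remark~\ref{rem:ex} completes the example.

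\emph{Estimates.} From $1/f(\xi)=1/\xi+1/(1-\xi)$ we get
\[
\frac1\xi+b<\frac1{f^b(\xi)}\le\frac1\xi+\frac b{1-\xi},
\]
with equality on the right for $b=1$. Multiplying by $\xi+1/k$ and minimizing gives (\ref{eq:sandwich}).
\end{IEEEproof}

For $b=1$ we obtain $\Delta_{k,1}=1/\sqrt{k+1}$, and repeated application recovers Theorem~\ref{thm:GC}. For $b$ proportional to $k$, the threshold no longer tends to zero. For example, $\delta_{K+n_f+k}\le3/5$ guarantees a success within $k$ iterations, and no larger constant does so for all $k$. In general, (\ref{eq:sandwich}) and $\sqrt{k+1}\le\sqrt k+1/2$ give
\begin{equation}\label{eq:B0}
\big(\eta\sqrt k-\tfrac12\big)_+^2-1<B(k,0,\delta)<\eta^2k .
\end{equation}

\subsection{Online Guarantees Along the Whole Run}

Once successes are allowed, the residue may shrink by an arbitrarily large factor. We compensate by measuring the energy removed in each iteration against the smallest maximal correlation seen so far. The run is encoded by a triangular matrix, a device also used for reduced basis algorithms \cite{DPW}. The proof of (\ref{eq:W2}) below adapts the usual proof of Hardy's inequality \cite{HLP}.

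\begin{lemma}\label{lem:W}
For a reduced run with $a<k$ successes and $b\ge1$ failures, there is a number $W$ such that, for all $z>0$,
\begin{align}
a+b&\le\kappa W,\label{eq:W1}\\
W&\le(\sqrt k+\sqrt a)^2,\label{eq:W2}\\
W&\le\eta^2k/\kappa+8\sqrt{ak},\label{eq:W3}\\
W&\le(1+1/z)^2a+\eta^2\big(\lambda_z\sqrt W+\sqrt k\big)^2,\label{eq:W4}\\
\sqrt b&\le\eta\big((1+\ln b)\sqrt W+\sqrt k\big).\label{eq:W5}
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $n=a+b$, and let $J$ and $F$ be the sets of successful and failed iterations. Apply Gram--Schmidt to $\phi_1,\dots,\phi_n$. Let $A$ be the upper triangular factor, and let $w\in\mathbb R^n$ hold the inner products of $y$ with the orthonormal vectors. The singular values of $A$ lie in $[1,\sqrt\kappa]$. Also $w_i^2=R_{i-1}-R_i$ and $u_i=|A_{ii}w_i|$. Define
\[
v_i=\max_{j\le i}\frac1{u_j},\quad v=v_n,\quad V=\mathrm{diag}(v_i),\quad g=Vw,\quad W=\|g\|^2 .
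\]
Then $|A_{ii}g_i|\ge1$, and (\ref{eq:W1}) follows.

For $0<s\le v$, let $r(s)=r^{i-1}$, where $i$ is the first index with $v_i\ge s$. For this index $v_i=1/u_i$, so
\begin{equation}\label{eq:level}
\|\Phi^*r(s)\|_\infty\le1/s .
\end{equation}
At that moment, an index $j\le n$ is still unselected exactly when $v_j\ge s$. With $R(s)=\|r(s)\|^2$, it follows that
\begin{equation}\label{eq:int}
W=\int_0^v2s\,(R(s)-R_n)\,ds .
\end{equation}

\emph{Proof of (\ref{eq:W2}).} Let $\bar x$ be the part of $x$ on the $k-a$ correct indices that remain unselected after iteration $n$. Put
\[
X=\|\bar x\|,\quad Y=\sqrt{k-a}\,X,\quad P^2=\sum_{j\in J}v_j^2x_j^2,\quad S(s)=\sum_{j\in J,\ v_j\ge s}|x_j|.
\]
Then $\int_0^vS(s)\,ds\le\sqrt a\,P$. By (\ref{eq:basic}) and (\ref{eq:level}),
\[
X^2+\sum_{j\in J,\ v_j\ge s}x_j^2\le R(s)\le\frac{S(s)+Y}{s}.
\]
Integrate against $2s\,ds$ and use $2vY\le k-a+v^2X^2$. This yields
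\[
v^2X^2+P^2\le W+v^2R_n\le2\sqrt a\,P+k-a+v^2X^2 .
\]
The outer inequality gives $P\le\sqrt a+\sqrt k$. Since $R_n\ge X^2$, the right inequality then gives (\ref{eq:W2}).

\emph{Proof of (\ref{eq:W3}).} Let $\rho=\|\Phi\bar x\|^2$. Then $\rho\ge R_n$, since $r^n$ is a projection of $\Phi\bar x$. In (\ref{eq:basic}), we may also bound $\langle\Phi\bar x,r(s)\rangle$ by $(\rho+R(s))/2$. Together with the previous bound, this gives
\[
sR(s)\le2S(s)+\min\{s\rho,Y\}.
\]
By (\ref{eq:int}),
\[
W\le4\sqrt a\,P+2\int_0^\infty\big(\min\{s\rho,Y\}-sR_n\big)_+ds
=4\sqrt a\,P+Y^2\Big(\frac1{R_n}-\frac1\rho\Big).
\]
Now use $P\le2\sqrt k$ and Lemma~\ref{lem:kant} with $h=h^n$.

\emph{Proof of (\ref{eq:W4}).} Let $\hat x=A^{-1}w$ be the final least squares estimate. We first bound it on the false indices. For $\sigma\in[1,\sqrt\kappa]$,
\begin{equation}\label{eq:sigma}
|\sigma-\sqrt\kappa/\sigma|\le\eta .
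\end{equation}
On $F$, the vector $Gh^n$ vanishes and $h^n=-\hat x$. Hence
\[
\sqrt\kappa\,\|\hat x_F\|\le\|(G-\sqrt\kappa I)h^n\|\le\eta\|G^{1/2}h^n\|=\eta\sqrt{R_n}.
\]
By (\ref{eq:basic}) and (\ref{eq:level}), $R(v)\le\sqrt{kR(v)}/v$. Thus $v^2R_n\le v^2R(v)\le k$, and
\begin{equation}\label{eq:false}
\sqrt\kappa\,\|(V\hat x)_F\|\le\eta\sqrt k .
\end{equation}

Now put $q=V^{-z}A^*V^zg$ and $\tau_i=\ln v_i$. The matrix $(A^*)^{-1}$ is lower triangular and has norm at most one. The first part of Lemma~\ref{lem:schur} therefore gives $\|V^{-z}(A^*)^{-1}V^z\|\le1$, so $W\le\|q\|^2$.

Since $\langle\phi_j,r(s)\rangle=\sum_{i\le j,\ v_i\ge s}A_{ij}w_i$, we have
\[
q_j=v_j^{-z}\int_0^{v_j}(z+1)s^z\langle\phi_j,r(s)\rangle\,ds .
\]
By (\ref{eq:level}), $|q_j|\le1+1/z$. Hence $\|q_J\|^2\le(1+1/z)^2a$.

To bound $q_F$, let $D=A^*-\sqrt\kappa A^{-1}$. The singular value decomposition of $A$ and (\ref{eq:sigma}) give $\|D\|\le\eta$. Furthermore,
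\[
q-\sqrt\kappa\,V\hat x=\big(V^{-z}A^*V^z-\sqrt\kappa\,VA^{-1}V^{-1}\big)g .
\]
Because $A^*$ is lower triangular and $A^{-1}$ is upper triangular, the matrix in parentheses is obtained from $D$ by the second multiplier of Lemma~\ref{lem:schur}. With (\ref{eq:false}), we get $\|q_F\|\le\eta(\lambda_z\sqrt W+\sqrt k)$. This proves (\ref{eq:W4}).

\emph{Proof of (\ref{eq:W5}).} For $j\in F$,
\begin{equation}\label{eq:trunc}
A_{jj}g_j-\sqrt\kappa\,v_j\hat x_j=\sum_{i\ge j}e^{-|\tau_j-\tau_i|}D_{ji}g_i .
\end{equation}
Let $m_i$ be the number of failures among the first $i$ iterations. For $j\in F$, the condition $i\ge j$ is equivalent to $0\le m_i-m_j\le b-1$. By the first and third parts of Lemma~\ref{lem:schur}, the right sides of (\ref{eq:trunc}) form a vector of norm at most $\eta(1+\ln b)\sqrt W$. Now use $|A_{jj}g_j|\ge1$ and (\ref{eq:false}).
\end{IEEEproof}

Eliminating $W$ gives explicit online conditions.

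\begin{theorem}\label{thm:online}
Let $k=K-n_c$, $0\le a<k$, $b\ge1$ and $\delta_{K+n_f+b}\le\delta<1$. OMP finds at least $a+1$ further correct indices by iteration $l+a+b$ if any one of the following holds:
\begin{align}
b&>\kappa(\sqrt k+\sqrt a)^2-a,\label{eq:c1}\\
b&>\eta^2k+8\kappa\sqrt{ak},\label{eq:c2}\\
b&>\big(\kappa(1+1/z)^2-1\big)a+\eta^2\big(\lambda_z\sqrt{a+b}+\sqrt{\kappa k}\big)^2\quad\text{for some }z>0.\label{eq:c3}
\end{align}
For $a=k-1$, the signal is then recovered exactly.
\end{theorem}

\begin{IEEEproof}
By the RIP, the residue cannot vanish while a correct index is missing and at most $b$ new failures have occurred. So, if the conclusion is false, the run reaches its $b$th failure with $a'\le a$ successes. Apply Lemmas~\ref{lem:red} and~\ref{lem:W} at that moment. The right sides of (\ref{eq:c1})--(\ref{eq:c3}) increase with $a$, so we may assume that $a'=a$.

Together with (\ref{eq:W1}), inequality (\ref{eq:W2}) contradicts (\ref{eq:c1}), and (\ref{eq:W3}) contradicts (\ref{eq:c2}). After division by $W$, the right side of (\ref{eq:W4}) is nonincreasing in $W$. Hence (\ref{eq:W4}) remains true with $(a+b)/\kappa$ in place of $W$, which contradicts (\ref{eq:c3}).

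Finally, once all of $T$ is selected, the selected columns are independent by the RIP. The least squares estimate is then $x$.
\end{IEEEproof}

\begin{corollary}\label{cor:num}
We have $B(k,a,1/9)\le0.42a+0.04k$. In particular, if $\delta_{\lceil3K/2\rceil}\le1/9$ and OMP starts from the empty support, then $n_f\le0.42\,n_c+0.04\,K$ after every iteration.
\end{corollary}

\begin{IEEEproof}
Here $\kappa=5/4$, $\eta^2<0.014$ and $\lambda_{50}^2<3$. For $b=B(k,a,1/9)$, condition (\ref{eq:c3}) cannot hold with $z=50$. Therefore
\[
b\le0.3005a+0.028\big(3(a+b)+1.25k\big),
\]
which gives the first claim. It follows that $B(K,a,1/9)+1\le\lceil K/2\rceil$ for all $a<K$. The stated RIC order thus covers a first violation of the second claim, and so excludes it.
\end{IEEEproof}

At the endpoint $a=k-1$, these bounds improve on (\ref{eq:WS}) for every $\delta$. They give at most $3k/2$ further iterations for $\delta\le1/9$. For $\delta>1/9$ they give at most $4\kappa k$, whereas $c>4\kappa$ in that range.

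\section{On the Optimality of the Online Guarantees}

We now construct runs that match the guarantees. Both constructions use a well-conditioned triangular system, some of whose columns are replaced by many pieces.

\subsection{Splitting a Column}

Consider a moment at which the residue is $r$ and a column $\phi$ has correlation $c=\langle\phi,r\rangle>0$. Let $\bar\phi$ be the component of $\phi$ orthogonal to the selected columns, and let $d=\|\bar\phi\|^2$. Selecting $\phi$ would produce the residue $r'=r-(c/d)\bar\phi$.

\begin{lemma}\label{lem:split}
Let $\beta\ge d$, and let $p\ge1$ be an integer. The column $\phi$ can be replaced by $p$ pieces $\alpha_i\phi+\sqrt\beta\,\zeta_i$, where the $\zeta_i$ lie in new coordinates and
\[
\alpha_1\ge\dots\ge\alpha_p>0,\qquad\alpha_1^2=\frac{\beta}{\beta+(p-1)d},
\]
so that the following hold.
\begin{enumerate}
\item The only new Gram eigenvalue is $\beta$, and $\phi$ is the combination of its pieces with coefficients $\alpha_i$.
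\item If the pieces are selected in order from this moment, each has at its turn the largest correlation among the pieces. This correlation is at least $\alpha_1c$.
\item Meanwhile, the part of the residue in the old coordinates stays on the segment $[r,r']$. Afterwards, the run continues as if $\phi$ had been selected.
\end{enumerate}
If $\beta=d$, all $\alpha_i$ equal $p^{-1/2}$.
\end{lemma}

\begin{IEEEproof}
Put $s_i=\big(1+i(\beta/d-1)/p\big)^{-1}$ and $\alpha_i^2=\beta s_{i-1}s_i/(dp)$. Telescoping gives
\[
\sigma_i:=\sum_{j\le i}\alpha_j^2=\frac{\beta\,i\,s_i}{dp},\qquad\sigma_p=1,\qquad\sigma_id+\beta(1-\sigma_i)=\beta s_i .
\]
Let the $\zeta_i$ be the columns of $I-\alpha\alpha^*$. The first assertion follows by decomposing a coefficient vector along $\alpha$ and $\alpha^\perp$.

The vector
\[
r-\frac{c}{\beta s_i}\sum_{j\le i}\alpha_j\big(\alpha_j\bar\phi+\sqrt\beta\,\zeta_j\big)
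\]
has correlation zero with the first $i$ pieces, so it is the residue after their selection. Its correlation with piece $j>i$ is $\alpha_jc/s_i$. Since $s_{i+1}/s_i\ge s_1$, we have $\alpha_{i+1}/s_i\ge\alpha_1$. This proves the second assertion.

The old coordinates of this residue are $r-(i/p)(c/d)\bar\phi$. Finally, all the pieces together span $\phi$ and a subspace orthogonal to $y$ and to all other columns. This proves the third assertion.
\end{IEEEproof}

Until the first piece of $\phi$ is selected, its $i$th piece has $\alpha_i$ times the correlation of $\phi$. Several columns can be split by using separate new coordinates for each. Below, the vectors $e_i,f_i$ are orthonormal, and \emph{plane} $i$ is the span of $e_i$ and $f_i$.

\subsection{Examples for Small and Large Isometry Constants}

The first example uses harmonic weights, as does the classical lower bound for triangular truncation \cite{KP}.

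\begin{lemma}\label{lem:small}
Let $p,m,L$ be positive integers, and put $\nu=p^{-1/2}$ and $H=\sum_{t=1}^L1/t$. Suppose that $p(m+L)\le a<k$ and
\begin{equation}\label{eq:cond}
1+\nu^2(1+3/H)^2+4\nu/H\le\kappa(1-4\nu/H).
\end{equation}
Then $B(k,a,\delta)\ge m+B(k-a,0,\delta)$.
\end{lemma}

\begin{IEEEproof}
Let $Q$ be the upper triangular Toeplitz matrix with $Q_{ii}=1$, with $Q_{i,i+t}=-1/(tH)$ for $1\le t\le L$, and with zeros elsewhere. We use the classical bounds \cite[Part VI]{PS}
\[
\Big|\sum_{t=1}^L\frac{\sin t\omega}{t}\Big|\le2,\qquad\sum_{t=1}^L\frac{\cos t\omega}{t}\ge-1 .
\]
Applied to the symbol of $Q$, they give $\|Q\|\le1+3/H$ and $\|Q-Q^*\|\le4/H$.

Define correct columns $\psi_j$ and false columns $\chi_j$ by
\[
\psi_j=e_j+\nu\sum_{i=1}^mQ_{ij}f_i\quad(j\le m+L),\qquad
\chi_j=\nu\sum_{i=1}^jQ_{ij}e_i-f_j\quad(j\le m).
\]
The two diagonal blocks of their Gram matrix lie between $I$ and $(1+\nu^2\|Q\|^2)I$. The off-diagonal block is a submatrix of $\nu(Q-Q^*)$. Split each $\psi_j$ into $p$ pieces of equal weight $\nu$, with $\beta=1+\nu^2$. By (\ref{eq:cond}), the resulting condition number is at most $\kappa$. The rows of $Q$ sum to zero, so $y=\sum_j\psi_j$ equals $\sum_je_j$.

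In stage $i\le m$, we select $\chi_i$ and then the pieces of $\psi_i$. The first $i-1$ pairs $\chi_j,\psi_j$ span the first $i-1$ planes, so stage $i$ starts with the residue $\sum_{j\ge i}e_j$. Every remaining correct piece has correlation $\nu$. For $j\ge i$, the column $\chi_j$ has correlation $\nu\sum_{t=i}^jQ_{tj}\in[0,\nu]$, which equals $\nu$ for $j=i$. Hence $\chi_i$ may be selected.

The column $\psi_i$ now has $c=1$ and $d=1+\nu^2=\beta$. By Lemma~\ref{lem:split}, each of its pieces has correlation at least $\nu$ at its turn. During these turns, the old coordinates of the residue are
\[
\sum_{j>i}e_j+\vartheta(e_i+\nu f_i),\qquad 0\le\vartheta\le1 .
\]
For $j>i$, the correlation of $\psi_j$ is $1+\vartheta\nu^2Q_{ij}\in[0,1]$. That of $\chi_j$ is $\nu\big(\vartheta Q_{ij}+\sum_{t=i+1}^jQ_{tj}\big)\in[0,\nu]$. All the selections are therefore valid. The run ends after $m$ failures and $p(m+L)$ successes.

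Finally, take the direct sum with an example for $B(k-a,0,\delta)$, whose signal is scaled to be so small that it is processed last. Then pad as in Remark~\ref{rem:ex}.
\end{IEEEproof}

The second example keeps all missing correct columns equally correlated with the residue, and lets the false columns remove almost all of its energy.

\begin{lemma}\label{lem:large}
Let $1\le a<k$, and let $x_1\ge\dots\ge x_k>0$ with $x_a>x_k$. Put $S_i=\sum_{j\ge i}x_j$ and $E_i=\sum_{j\ge i}x_j^2$. For each $\epsilon>0$ there is $\kappa_0$ such that, for all $\kappa\ge\kappa_0$ and all integers $m\ge1$,
\[
B(mk,ma,\delta)\ge(1-\epsilon)\,m\kappa\sum_{i=1}^a\Big(\frac{x_iS_{i+1}}{E_i}\Big)^2 .
\]
\end{lemma}

\begin{IEEEproof}
The weighted means $U_i=E_i/S_i$ are nonincreasing, and $\gamma_i=U_i/x_i<1$ for $i\le a$. Let $\Gamma$ be upper triangular, with $\Gamma_{ii}=\gamma_i$ and $\Gamma_{ij}=(U_i-U_{i+1})/x_i$ for $j>i$. Then $(\Gamma x)_i=(E_i-E_{i+1})/x_i=x_i$. For a large $\Lambda$, define false and correct columns by
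\[
\chi_j=\Lambda\sum_{i\le j}\Gamma_{ij}(e_i-\Lambda f_i),\qquad\psi_j=\chi_j/\Lambda+\Lambda f_j .
\]
Thus $y=\sum_jx_j\psi_j=\sum_jx_je_j$. The matrix of these columns satisfies
\[
\begin{pmatrix}\Gamma&\Lambda\Gamma\\ \Lambda(I-\Gamma)&-\Lambda^2\Gamma\end{pmatrix}^{-1}
=\begin{pmatrix}I&I/\Lambda\\ (\Gamma^{-1}-I)/\Lambda&-I/\Lambda^2\end{pmatrix}.
\]
Its smallest Gram eigenvalue $\theta$ therefore tends to one as $\Lambda\to\infty$. Discard the $\chi_j$ with $j>a$.

\emph{Correlations before splitting.} In stage $i\le a$, select $\psi_i$ and then $\chi_i$. The earlier pairs span the earlier planes, so the residue is $r=\varrho+\sum_{j>i}x_je_j$ with $\varrho$ in plane $i$. With $\vartheta=\langle e_i-\Lambda f_i,\varrho\rangle/x_i$,
\begin{equation}\label{eq:corr}
\langle\chi_i,r\rangle=\Lambda\vartheta U_i,\qquad
\langle\psi_j,r\rangle=\frac{\langle\chi_j,r\rangle}{\Lambda}=U_{i+1}+\vartheta(U_i-U_{i+1})\quad(j>i).
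\end{equation}
The stage starts with $\varrho=x_ie_i$ and $\vartheta=1$, and every $\psi_j$ with $j\ge i$ then has correlation $U_i$. Selecting $\psi_i$ projects out $\gamma_ie_i+\Lambda(1-\gamma_i)f_i$. As $\Lambda\to\infty$, the resulting values $\varrho_i$ and $\vartheta_i$ satisfy
\[
\|\varrho_i\|\to x_i,\qquad
\vartheta_i=\frac{\Lambda^2(1-\gamma_i)}{\gamma_i^2+\Lambda^2(1-\gamma_i)^2}\to\frac1{1-\gamma_i}>1 .
\]
At this moment, let $c_i=\Lambda\vartheta_iU_i$ be the correlation of $\chi_i$, and let $\mu_i$ be the common correlation of the remaining correct columns. For large $\Lambda$, (\ref{eq:corr}) gives $U_{i+1}\le\mu_i<c_i/\Lambda$. Also, $\mu_iS_{i+1}=\|r\|^2\le E_i$. Selecting $\chi_i$ removes $\varrho_i$, so its projected squared norm $d_i$ satisfies $c_i^2/d_i=\|\varrho_i\|^2$.

\emph{Splitting.} Fix a large $\Lambda$ and put $\beta=\kappa\theta$. Split $\chi_i$ into
\[
p_i=1+\Big\lfloor\frac{\beta}{d_i}\Big(\frac{c_i^2}{\mu_i^2}-1\Big)\Big\rfloor
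\]
pieces. Its largest weight is at least $\mu_i/c_i$, and tends to this value as $\kappa\to\infty$. For large $\kappa$, all weights are thus below $1/\Lambda$, and the Gram spectrum lies in $[\theta,\kappa\theta]$.

By (\ref{eq:corr}), $\psi_i$ is a valid selection at the start of stage $i$. Each piece of $\chi_i$ then has correlation at least $\mu_i$ at its turn. During these turns $0\le\vartheta\le\vartheta_i$, so the columns and pieces with $j>i$ have correlations in $[0,\mu_i]$. Hence the run is valid. Its number of failures is
\[
\sum_{i\le a}p_i\ge\kappa\theta\sum_{i\le a}\|\varrho_i\|^2\Big(\frac{S_{i+1}^2}{E_i^2}-\frac1{c_i^2}\Big).
\]
For $\Lambda$ large enough, this proves the case $m=1$.

Every selection in these $a$ stages has correlation at least $U_{a+1}$, and afterwards the largest correlation equals $U_{a+1}$. In a direct sum of $m$ copies, OMP can therefore complete the $a$ stages in all copies before it goes further in any of them.
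\end{IEEEproof}

\subsection{The Worst-Case Number of Failures}

We can now compare the guarantees with the examples.

\begin{theorem}\label{thm:opt}
For all $0\le a<k$ and $0<\delta<1$,
\begin{equation}\label{eq:order}
1+B(k,a,\delta)\asymp1+\eta^2k+a\min\{\eta,\ \eta^2\ln^2(2+\eta^2a)\}.
\end{equation}
Moreover:
\begin{enumerate}
\item If $\delta$ is fixed, $k\to\infty$ and $a/k\to0$, then $B(k,a,\delta)\sim\eta^2k$.
\item If $\delta\to0$ and $\sqrt\delta\,\ln k\to\infty$, then $B(k,a,\delta)\sim\delta^2k+2\delta a$, uniformly in $a$.
\item If $\delta\to1$ and $k\to\infty$, then $B(k,a,\delta)\sim\kappa(\sqrt k+\sqrt a)^2$, uniformly in $a$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
All the upper bounds increase with $a$, so it suffices to prove them for a reduced run with exactly $a$ successes and $b\ge1$ failures.

\emph{Part 1.} This follows from (\ref{eq:c2}) and (\ref{eq:B0}).

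\emph{Part 2.} Note that $\eta\sim\delta$. Take $z=\eta^{-2}$, so that $\lambda_z=O(\ln(1/\eta))$. Taking square roots in (\ref{eq:W4}) shows that, for small $\eta$,
\begin{equation}\label{eq:rough}
\sqrt W\le2(\sqrt a+\eta\sqrt k).
\end{equation}
Insert this in the right side of (\ref{eq:W4}), and use $2\eta^2\sqrt{ak}\le\sqrt\eta\,(\eta a+\eta^2k)$. We obtain $W\le a+\eta^2k+o(\eta a+\eta^2k)$. By (\ref{eq:W1}), uniformly in $a$ and $k$,
\begin{equation}\label{eq:smallup}
b\le(1+o(1))(2\eta a+\eta^2k)\qquad(\eta\to0).
\end{equation}

For the lower bound, observe that $k$ grows faster than every power of $1/\delta$. If $a\le\delta^2k$, then (\ref{eq:B0}) suffices. Otherwise, fix $\epsilon>0$ and take
\[
p=\lceil(1+\epsilon)/(2\delta)\rceil,\qquad L=\lfloor\sqrt k\rfloor,\qquad m=\lfloor a/p\rfloor-L .
\]
Then $H\to\infty$ and $\nu/H=o(\delta)$, so (\ref{eq:cond}) eventually holds. Also $m\sim2\delta a/(1+\epsilon)$. Lemma~\ref{lem:small} and (\ref{eq:B0}) give
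\[
B(k,a,\delta)\ge m+\eta^2(k-a)-\eta\sqrt k-1.
\]
Letting $\epsilon\to0$ proves Part 2.

\emph{Part 3.} The upper bound follows from (\ref{eq:c1}). For the lower bound, fix $t\in(0,1)$ and define
\[
X(s)=\begin{cases}(s/t)^{-1/(1-\sqrt t)},&0<s\le t,\\ \sqrt t/(1+\sqrt t),&t<s\le1.\end{cases}
\]
For $s\le t$, direct integration gives
\[
\int_s^1X=\frac{1-\sqrt t}{\sqrt t}\,sX(s),\qquad
\int_s^1X^2=\frac{1-\sqrt t}{1+\sqrt t}\,sX(s)^2 .
\]
Take $x_i=X(i/k_0)$ for $i\le k_0$, and let $a_0=\lfloor tk_0\rfloor$. As $k_0\to\infty$, the ratio $x_iS_{i+1}/E_i$ tends to $(1+\sqrt t)/\sqrt t$, uniformly for $i/k_0$ in compact subsets of $(0,t]$. For a sufficiently large fixed $k_0$, Lemma~\ref{lem:large} therefore gives
\[
B(mk_0,ma_0,\delta)\ge(1-\epsilon)\,\kappa\,mk_0(1+\sqrt t)^2
\]
for all $m$ and all large $\kappa$.

Take $m=\lfloor k/k_0\rfloor$ and use the monotonicity of $B$. This yields $B(k,a,\delta)\ge(1-2\epsilon)\kappa k(1+\sqrt t)^2$ whenever $a\ge tk$ and both $k$ and $\kappa$ are large. Apply this to the finitely many multiples $t$ of $\epsilon$ in $(0,1)$, and use (\ref{eq:B0}) for $a<\epsilon k$. Letting $\epsilon\to0$ proves Part 3.

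\emph{Proof of (\ref{eq:order}).} Fix a small absolute constant $\eta_0$. By (\ref{eq:B0}), $1+B\ge\eta^2k/4$ always holds. For $\eta\ge\eta_0$, this and $B\le4\kappa k$ prove the claim. So let $\eta<\eta_0$, and write $\mu$ for the minimum in (\ref{eq:order}).

By (\ref{eq:smallup}), $b=O(\eta a+\eta^2k)$. This settles the upper bound if $a\le\eta k$. If $a>\eta k$, then (\ref{eq:rough}) gives $\sqrt W\le4\sqrt a$. By (\ref{eq:W5}), either $b\le4\eta^2k$ or
\[
\sqrt b\le8\eta\sqrt a\,(1+\ln b).
\]
In the second case, $1+\ln b\le4b^{1/4}$ first gives $b^{1/4}\le32\eta\sqrt a$. Substituting this into the logarithm gives $b=O(\eta^2a\ln^2(2+\eta^2a))$. The upper bound follows.

For the lower bound, it remains to show that $a\mu=O(1+B)$. Choose a small absolute constant $c$, and then a large constant $C$. If $\eta^2a\le C$, then $a\mu=O(1)$. Otherwise $\mu\ge\eta^2$, and we take
\[
p=\lceil1/(c\mu)\rceil,\qquad m=L=\lfloor a/(2p)\rfloor .
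\]
For $C$ large, $m\ge c\mu a/8$ and $H\ge\frac12\ln(2+\eta^2a)$. Hence $\nu^2\le c\eta$ and $\nu/H\le2\sqrt c\,\eta$. Since $\kappa\ge1+2\eta$, condition (\ref{eq:cond}) holds when $c$ is small. Lemma~\ref{lem:small} gives $B\ge c\mu a/8$.
\end{IEEEproof}

\section{Conclusion}

The online conditions of \cite{KE,GC} decide when OMP makes no further false selection. We have extended them to every RIC below one and to every stage of the run. The waiting time for the next correct index is known exactly, and signals of constant amplitude attain it. The number of failures before any later correct index is known up to absolute constants. Its leading constant is known early in the run for every $\delta$, and along the entire run in the two limits of Theorem~\ref{thm:opt}. For small $\delta$ and large $k$, the worst case consists of a delay of about $\delta^2k$ iterations and about $2\delta$ further failures per success.

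We have not determined the leading constant when both $\delta\in(0,1)$ and $a/k>0$ are fixed, and we have treated only noise-free observations. Both questions are left for future work.

\end{document}
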